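\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Targeted Adversarial Attacks on Explainability Models:\\ The Threshold for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments show that an imperceptible change of the input can turn the explanation of a neural network into any chosen picture. We prove that this happens in wide random ReLU networks of depth $L$. The relative size of the perturbation needed is of order $1/L$, independently of the input dimension. Below this threshold the gradient explanation hardly moves. Above it, every target orthogonal to the input can be reached to any fixed accuracy, and we give two attacks that do so. The first uses a hidden symmetry: close to the input lies a point about which the network is approximately invariant under rotations. One step from this point produces the target, with exactly the original output. The second attack keeps the predicted class and needs only a constant number of gradient evaluations. Both extend to integrated gradients and, for small noise, to Smooth Grad and C-LIME.
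\end{abstract}

\section{Introduction}

A post-hoc explainability model assigns to a prediction a heat map of the features responsible for it. Such a map is useful only if it is hard to forge. Ghorbani et al.\ \cite{ghorbani} found that small perturbations change explanations while leaving the class intact. Dombrowski et al.\ \cite{dombrowski} found something much stronger: the attacker can choose the new explanation at will, while the output stays almost constant. Both findings were obtained by numerical optimisation.

Simpson et al.\ \cite{simpson} asked for attacks whose origin can be understood mathematically. They built attacks from the symmetries given by the kernel of the first layer, and they left two questions for future work. Which other symmetries give adversarial explanations? What is the appropriate error threshold $\varepsilon$?

We answer both questions for wide ReLU networks with Gaussian weights, the usual setting for rigorous results on adversarial examples. In doing so we prove the arbitrary manipulability seen in \cite{dombrowski}. We make three contributions, which are stated together in Theorem \ref{thm:main}.
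\begin{enumerate}
\item We show that the error threshold for a network of depth $L$ is of order $1/L$. Within distance $c/L$ of the input all explanations nearly agree. Within distance $C/L$ they approximate every direction orthogonal to the input.
\item We find an approximate rotational symmetry within distance $C/L$ of the input. Its centre gives attacks for all targets at once, and these preserve the output exactly.
\item We give an explicit iteration which reaches any target without lowering the confidence of the prediction. Its number of steps does not depend on the dimension, width or depth. Its analysis rests on a deterministic criterion that applies to any network.
\end{enumerate}

Section 2 reviews earlier work. Section 3 defines targeted attacks, states the main theorem and proves the deterministic criterion. Section 4 describes a deep network at scale $1/L$. Section 5 completes the two attacks and applies them to other explainability models. Section 6 lists what remains open. Pseudo-code and the standard probabilistic facts (G1)--(G6) are in the Appendix.

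\section{Related Work}

\subsection{Adversarial Explainability}

Existing theory mostly bounds the change of an explanation from above. Dombrowski et al.\ \cite{dombrowski} do so in terms of curvature, Agarwal et al.\ \cite{agarwal} for Smooth Grad and C-LIME, and Lin et al.\ \cite{lin} for removal-based methods. An upper bound does not produce an attack. Anders et al.\ \cite{anders} prove that arbitrary explanations can be obtained if the \emph{model} may be replaced. For a fixed model, the recent survey \cite{survey} records arbitrary manipulability as a summary of the known attacks, without proof. We know of no earlier theorem establishing it for a standard family of networks.

Simpson et al.\ \cite{simpson} study $F(x)=f(Wx+b)$ and the group $P_W\ltimes\ker(W)$ of affine maps that fix $Wx$. This group can change integrated gradients through the factor $x-x'$. It cannot change $\nabla F(x)=W^\top\nabla f(Wx+b)$. Hence, contrary to \cite[Section 5.3]{simpson}, it also leaves Smooth Grad and C-LIME unchanged. Attacks on these models need another mechanism.

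\subsection{The Geometry of Random Networks}

The label of a random network can be flipped by a small step along the gradient \cite{daniely,bartlett,montanari}. These results work in a regime where the gradient is nearly constant. That gradients decorrelate with depth was observed by Balduzzi et al.\ \cite{balduzzi}. The recursion for angles between features is due to Cho and Saul \cite{cho}, and its scale $1/L$ is analysed by Buchanan et al.\ \cite{buchanan}. Our Proposition \ref{prop:conc} follows the method of Hand and Voroninski \cite{hand} and Cocola \cite{cocola}. The stability part of our theorem is in the spirit of these works and of \cite{allenzhu}.

The attacks are the new part. Decorrelation only gives a random new explanation, and a random direction is exponentially unlikely to be near a target. We borrow four classical ideas to go further. High peaks of Gaussian fields are nearly round \cite{bbks}. A planted radial profile forces a closed level surface \cite{nazarov}. Motion inside a cone leads to a supporting direction \cite{bishop}. A Lipschitz curve is nearly straight at most scales \cite{dorronsoro}.

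\section{Targeted Adversarial Attacks}

We write $\|\cdot\|$ for Euclidean and operator norms, and $\angle$ for the angle between vectors. The network has one output, whose sign is the predicted class. The input is normalised to $\|x\|=1$, so that distances are relative errors. Heat maps are compared up to a positive factor.

\begin{definition}
Let $F:\R^n\to\R$ with $F(x)\neq0$, and let $v$ be a unit vector. A point $\tilde x$ is an \emph{$(\varepsilon,\delta)$-attack with target $v$} if:
\begin{enumerate}
\item $\|\tilde x-x\|\le\varepsilon$.
\item $F(\tilde x)/F(x)\ge1$.
\item $\angle(\nabla F(\tilde x),v)\le\delta$.
\end{enumerate}
The attack is \emph{exact} if $F(\tilde x)=F(x)$.
\end{definition}

\begin{definition}
A \emph{wide random ReLU network} of depth $L$ is a function
\[
F(y)=\langle a,\Phi_L(y)\rangle,\qquad \Phi_0(y)=y\in\R^n,\qquad \Phi_\ell(y)=\mathrm{ReLU}(W_\ell\Phi_{\ell-1}(y))\in\R^m .
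\]
All weights are independent, the entries of $W_\ell$ are $\mathcal N(0,2/m)$, those of $a$ are $\mathcal N(0,1)$, and
\begin{equation}\label{eq:width}
m\ge n\ge3,\qquad m\ge nL^8(\log m)^3 .
\end{equation}
\end{definition}

Up to a positive factor in $F$, this is He initialisation. Gradients are computed by back-propagation with $\mathrm{ReLU}'(0)=0$, so they are defined everywhere.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ with the following property. Let $x\in\R^n$ be a unit vector and $F$ a wide random ReLU network of depth $L\ge C_\delta$. With probability at least $1-C_\delta e^{-c_\delta n}$, all of the following hold.
\begin{enumerate}
\item If $\|y-x\|\le c_\delta/L$, then $\angle(\nabla F(y),\nabla F(x))\le\delta$.
\item There is a point $x^\circ$ such that, for every unit vector $v\perp x$, some point
\[
\tilde x=x^\circ+\frac{3\pi}{L}\,r_v\,v,\qquad |r_v-1|\le\delta,
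\]
is an exact $(C_\delta/L,\delta)$-attack with target $v$.
\item For every unit vector $v\perp x$, Algorithm \ref{alg} returns a $(C_\delta/L,\delta)$-attack with target $v$ after at most $C_\delta$ gradient evaluations.
\end{enumerate}
All the gradients in these conclusions have norm at least $c_\delta\sqrt n$.
\end{theorem}

\begin{remark}
The clean gradient has norm about $\sqrt n$, so the forged explanations have the same order of magnitude. The restriction $v\perp x$ is then unavoidable: homogeneity gives $\langle\nabla F(\tilde x),\tilde x\rangle=F(x)$ at an exact attack, and $F(x)$ is of order one. The restriction is harmless for saliency maps that display absolute values. Indeed, the signs of any unit vector $v$ can be chosen greedily so that $|\langle v,x\rangle|\le\|x\|_\infty$.
\end{remark}

We now give the criterion behind part 3. Let $H$ be a Euclidean space. Let $G:H\to\R$ satisfy $G(0)=0$ and have gradient $g$, in the sense that the fundamental theorem of calculus holds along every segment. An \emph{$A$-curve} is a map $z$ from an interval to $H$ with
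\[
|t-t'|\le\|z(t)-z(t')\|\le A|t-t'| .
\]
Given a unit vector $v\in H$, write $g=g_vv+g_\perp$ with $g_\perp\perp v$. For a sign $\varsigma$ and a step $h>0$, consider the iteration
\begin{equation}\label{eq:iter}
z_0=0,\qquad z_{i+1}=z_i+\varsigma hw_i,\qquad w_i=(A-1)\frac{g_\perp(z_i)}{\|g_\perp(z_i)\|}-v ,
\end{equation}
where $0/0=0$. For $\varsigma=1$ it climbs in the directions orthogonal to $v$ while drifting along $-v$. Unless the gradient points along $v$, the climb gains more than the drift loses. This cannot last if $G$ is bounded.

\begin{proposition}\label{prop:criterion}
Let $\delta\in(0,1)$, $A=2\cot\delta+2$, $\gamma>0$ and $T=Kh$ with $K\in\mathbb N$. Suppose that on the ball $\|z\|\le AT$:
\begin{enumerate}
\item[(i)] $\|g(z)-g(z')\|\le\gamma/(A+1)$ whenever $\|z-z'\|\le Ah$.
\item[(ii)] $|G(z)|<\gamma T$.
\item[(iii)] $\int_0^t\|g(z(u))\|\,du\ge4\gamma t$ for every $t\le T$ and every $A$-curve on $[0,t]$ with $z(0)=0$.
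\end{enumerate}
Then for every $v$ and $\varsigma$ there is $i<K$ with $\|g(z_i)\|\ge\gamma$ and $\angle(g(z_i),v)\le\delta$. The first such $i$ satisfies $\varsigma G(z_i)\ge0$.
\end{proposition}

\begin{proof}
Suppose that the index $i$ fails, and write $g=g(z_i)$. Then
\[
\langle g,w_i\rangle=(2\cot\delta+1)\|g_\perp\|-g_v .
\]
If $\|g\|<\gamma$, this is at least $-\|g\|\ge\|g\|-2\gamma$. Otherwise $\angle(g,v)>\delta$, so $g_v\le\cot\delta\,\|g_\perp\|$, and it is at least $\|g_\perp\|+|g_v|\ge\|g\|$.

Let $z(t)$ be the polygon with $z(ih)=z_i$. Its velocity has norm at most $A$ and constant component $-\varsigma$ along $v$, so it is an $A$-curve. Along a step from a failing index, (i) gives
\[
\langle g(z(t)),w_i\rangle\ge\|g(z(t))\|-3\gamma .
\]
If the indices $0,\dots,i-1$ all fail and $i\le K$, then integration and (iii) give $\varsigma G(z_i)\ge\gamma ih\ge0$. For $i=K$ this contradicts (ii).
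\end{proof}

\section{The Local Geometry of Deep Networks}

From now on $F$ is a wide random ReLU network, and $c,C$ are positive absolute constants that may vary. Other parameters, such as $s$ and $\epsilon$, are fixed before $L$ and $n$ are taken large. We write $o(1)$ for an error that tends to zero as $\min(L,n)\to\infty$, uniformly in $m$ and in the points concerned. \emph{With high probability} means with probability at least $1-C'e^{-c'n}$ for large $L$, where the constants depend only on the fixed parameters. Bounded values of $n$ are absorbed by $C'$.

\subsection{Concentration of the Jacobians}

Let $D_\ell(y)$ be the diagonal matrix indicating the positive entries of $W_\ell\Phi_{\ell-1}(y)$. Put $J_0=\Id$, $J_\ell=D_\ell W_\ell J_{\ell-1}$ and $J=J_L$. Then
\[
\Phi_\ell(y)=J_\ell(y)y,\qquad \nabla F(y)=J(y)^\top a .
\]
Every segment splits into finitely many intervals and points on which $J_\ell$ is constant, so the fundamental theorem of calculus holds along it. By Sauer's lemma, $m$ linear forms on $\R^n$ have at most $(em/n)^n\le m^n$ patterns of positivity. By induction, $J_\ell$ takes at most $m^{n\ell}$ values.

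Set $\xi=C\sqrt{nL\log m/m}$ with $C$ sufficiently large. By \eqref{eq:width},
\begin{equation}\label{eq:xi}
\xi\le CL^{-7/2}/\log m .
\end{equation}
For two inputs at angle $\theta_0$, define $\theta_\ell\in[0,\pi]$ by
\begin{equation}\label{eq:angles}
\cos\theta_{\ell+1}=(1-\theta_\ell/\pi)\cos\theta_\ell+\sin\theta_\ell/\pi .
\end{equation}

\begin{proposition}\label{prop:conc}
With high probability, for all $y,y'$ of norm at least $1/2$,
\begin{align}
\|J(y)^\top J(y)-\Id\|&\le2L\xi,\label{eq:iso}\\
\|J(y)-J(y')\|^2&\le CL(\|y-y'\|+\xi),\label{eq:holder}\\
\langle\Phi_L(y),\Phi_L(y')\rangle&=\|y\|\|y'\|\,(\cos\theta_L+O(L\xi)).\label{eq:kernel}
\end{align}
\end{proposition}

\begin{proof}
Let $w$ be a standard Gaussian vector and let $u,u'$ be at angle $\theta$. Integration in their plane gives
\[
Q(u,u'):=2\,\E\big[\mathbf 1_{\langle w,u\rangle>0}\mathbf 1_{\langle w,u'\rangle>0}\,ww^\top\big]
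=\Big(1-\frac\theta\pi\Big)\Id+\frac{\sin\theta}{\pi}R,
\]
where $R$ exchanges the unit vectors along $u$ and $u'$ and vanishes on their orthogonal complement (see \cite{hand}). In particular $\|Q-\Id\|\le\theta$. We claim that, whenever $u=\Phi_{\ell-1}(y)$ and $u'=\Phi_{\ell-1}(y')$ are nonzero,
\begin{equation}\label{eq:step}
\|J_\ell(y)^\top J_\ell(y')-J_{\ell-1}(y)^\top Q(u,u')J_{\ell-1}(y')\|
\le\xi\,\|J_{\ell-1}(y)\|\,\|J_{\ell-1}(y')\| .
\end{equation}

Condition on the earlier layers. The ranges of $J_{\ell-1}(y)$ and $J_{\ell-1}(y')$ span one of at most $m^{2nL}$ subspaces $V$. Each has dimension at most $2n$, and $u,u'\in V$. Let $w_1,\dots,w_m$ be the projections to $V$ of the rows of $\sqrt{m/2}\,W_\ell$. The norm of a symmetric form is at most twice its largest absolute value on a $1/4$-net of the sphere. It therefore suffices to show that the empirical mean of
\[
\varphi(w)=\mathbf 1_{\langle w,u\rangle>0}\mathbf 1_{\langle w,u'\rangle>0}\langle w,e\rangle^2
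\]
is within $\xi/4$ of its expectation, for all unit $u,u'\in V$ and all $e$ in such a net.

Round $u,u'$ to an $m^{-2}$-net of the sphere, and replace the thresholds $0$ by $\pm m^{-2}\|w\|$. This gives functions $0\le\varphi^-\le\varphi\le\varphi^+\le\langle w,e\rangle^2$. They differ with probability at most $Cm^{-2}\sqrt n$, so $\E(\varphi^+-\varphi^-)\le Cm^{-1/2}$ by Cauchy--Schwarz. Over all layers and subspaces there are at most $e^{CnL\log m}$ functions $\varphi^\pm$. Now (G6) and a union bound prove \eqref{eq:step}.

Taking $y=y'$ gives $\|J_\ell^\top J_\ell-\Id\|\le2\ell\xi$ by induction. This proves \eqref{eq:iso} and shows that $u,u'$ never vanish. It also shows that $\Phi_\ell$ is $2$-Lipschitz with $\|\Phi_\ell(y)\|\ge\|y\|/2$, whence $\angle(u,u')\le C\|y-y'\|$. Summing \eqref{eq:step} over the layers gives $\|J(y)^\top J(y')-\Id\|\le CL(\|y-y'\|+\xi)$. Expanding $(J(y)-J(y'))^\top(J(y)-J(y'))$ yields \eqref{eq:holder}.

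Finally, evaluate \eqref{eq:step} on the vectors $y$ and $y'$. The cosine of the angle between the features obeys \eqref{eq:angles} up to an error $O(\xi)$. As a function of $\cos\theta_\ell$, the right side of \eqref{eq:angles} has derivative $1-\theta_\ell/\pi\in[0,1]$. The total error is thus $O(L\xi)$, which gives \eqref{eq:kernel}.
\end{proof}

We fix hidden weights satisfying Proposition \ref{prop:conc}. Only the output vector $a$ remains random.

\subsection{The Network at Scale $1/L$}

Let $H=x^\perp$ and $\tau=3\pi/L$. For $z\in H$ define
\[
\psi(z)=\frac{\Phi_L(x+\tau z)-\Phi_L(x)}{\tau},\qquad
G(z)=\frac{\langle a,\psi(z)\rangle}{\sqrt n}=\frac{F(x+\tau z)-F(x)}{\tau\sqrt n}.
\]
Let $D\psi(z)$ be the restriction of $J(x+\tau z)$ to $H$. The gradient $g(z)=D\psi(z)^\top a/\sqrt n$ of $G$ is the projection of $\nabla F(x+\tau z)/\sqrt n$ to $H$. With $r=\|z\|$, put
\[
\kappa(z)=\kappa(r)=\frac12\Big(\frac r{1+r}\Big)^2,\qquad
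\Gamma(z)=\nabla^2\kappa(z)=\frac{\Id}{(1+r)^3}-\frac{3zz^\top}{r(1+r)^4}.
\]
The map $\Gamma$, with $\Gamma(0)=\Id$, is bounded and $C$-Lipschitz. Differentiating twice in unit directions $e,e'$ gives
\begin{equation}\label{eq:second}
\|\partial_e\partial_{e'}\Gamma(z)\|\le\frac{C}{r(1+r)^4}\qquad(z\ne0).
\end{equation}

\begin{proposition}\label{prop:limit}
Fix $s$. For $\|z\|,\|z'\|\le s$,
\begin{align}
\langle\psi(z),\psi(z')\rangle&=\kappa(z)+\kappa(z')-\kappa(z-z')+o(1),\label{eq:psi}\\
D\psi(z)^\top D\psi(z')&=\Gamma(z-z')+o(1)\quad\text{in operator norm}.\label{eq:dpsi}
\end{align}
In particular $\|\psi(z)\|\le2$.
\end{proposition}

\begin{proof}
Let $r=\|z-z'\|$. The points $x+\tau z$ and $x+\tau z'$ have norm $1+O(\tau^2s^2)$ and angle $\theta_0=\tau r(1+o(1))$. By \eqref{eq:angles}, the angles $\theta_\ell$ are non-increasing and $\theta_{\ell+1}=\theta_\ell-\theta_\ell^2/(3\pi)+O(\theta_\ell^3)$. For $r>0$ this gives $1/\theta_{\ell+1}=1/\theta_\ell+1/(3\pi)+O(\theta_0)$, and hence
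\[
\tau/\theta_L=\tau/\theta_0+1+O(\theta_0).
\]
So $\theta_L/\tau=r/(1+r)+o(1)$. Since $L\xi/\tau^2=o(1)$ by \eqref{eq:xi}, equation \eqref{eq:kernel} yields $\|\psi(z)-\psi(z')\|^2=2\kappa(r)+o(1)$. As $\psi(0)=0$, polarisation gives \eqref{eq:psi}.

For a fixed $\rho\in(0,1)$ and a unit vector $e\in H$, inequality \eqref{eq:holder} gives
\begin{equation}\label{eq:quotient}
\Big\|D\psi(z)e-\frac{\psi(z+\rho e)-\psi(z)}\rho\Big\|\le C\sqrt\rho+o(1).
\end{equation}
By \eqref{eq:psi} on the ball of radius $s+1$, the inner product of the quotients at $(z,e)$ and $(z',e')$ is $\langle e,\Gamma(z-z')e'\rangle+O(\rho)+o(1)$. Since $\rho$ is arbitrary, \eqref{eq:dpsi} follows.
\end{proof}

Two features of this limit matter. The function $\kappa$ is bounded, so the output varies little over long distances. The map $\Gamma$ has a corner at the origin, so the explanation is as rough as a Brownian path over short distances.

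\subsection{Continuity of Explanations}

For $\|y\|\ge1/2$ define
\[
\omega(y,\rho)=n^{-1/2}\max\{\|\nabla F(y')-\nabla F(y)\|:\ \|y'-y\|\le\tau\rho,\ \|y'\|\ge1/2\}.
\]

\begin{proposition}\label{prop:modulus}
If $\rho\ge1/L$, then $\omega(y,\rho)$ is a $C\sqrt{\rho/n}$-Lipschitz function of $a$, and $\E\,\omega(y,\rho)^2\le C\rho$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:holder}. For the second, take $\tau\rho2^{-j}$-nets of the admissible points $y'$, of size at most $e^{Cjn}$, starting from $\{y\}$ at $j=0$. Stop at the first $j$ with $\rho2^{-j}\le L\xi$. Link each net point to a nearest point of the preceding net, and each $y'$ to a nearest point of the last net.

A link at level $j$ changes $J$ by at most $C\sqrt{\rho2^{-j}}$. A final link changes it by one of at most $m^{2nL}$ matrices, each of norm at most $C\sqrt{L\xi}$. By (G2) and \eqref{eq:xi},
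\[
\E\,\omega(y,\rho)\le C\sum_{j\ge1}\sqrt{j\rho2^{-j}}+C\sqrt{L^2\xi\log m}\le C\sqrt\rho .
\]
The variance is at most $C\rho/n$ by (G1).
\end{proof}

\begin{proposition}\label{prop:typical}
Fix $s\ge2$ and $\epsilon\in(0,1)$. There is $\rho=\rho(s,\epsilon)\in(0,1)$ such that, with high probability:
\begin{enumerate}
\item[(a)] $\|\nabla F(y)-\nabla F(y')\|\le\epsilon\sqrt n$ whenever $\|y-x\|\le\tau s$ and $\|y-y'\|\le\tau\rho$.
\item[(b)] $\|g(0)\|\ge1/2$, and $\|\nabla F(y)\|\le C\sqrt n\,(1+L\|y-x\|)$ for all $y$.
\item[(c)] $|G(z)|\le C\sqrt{\log s}$ for $\|z\|\le s$.
\item[(d)] $|\langle\nabla F(x+\tau z),x\rangle|\le\epsilon\sqrt n$ for $\|z\|\le s$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take a $\tau\rho$-net of the ball with at most $(3s/\rho)^n$ points. By Proposition \ref{prop:modulus} and (G1), with high probability $\omega(\cdot,2\rho)\le C\sqrt{\rho\log(3s/\rho)}$ at all of them. Choose $\rho$ to make this at most $\epsilon/2$.

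(b) By \eqref{eq:iso}, the Gaussian vector $\nabla F(x)$ has covariance $\Id+o(1)$. So $\|g(0)\|\ge1/2$ and $\|\nabla F(x)\|\le2\sqrt n$ with high probability. Moreover $\omega(x,2^j)\le C2^j$ for all $j\ge0$, except with probability $\sum_je^{-2^jn}$. For $y\ne0$, use $\nabla F(y)=\nabla F(y/\|y\|)$ and $\big\|y/\|y\|-x\big\|\le2\|y-x\|$. At $y=0$ the gradient is zero.

(c) On this ball $\psi$ is $2$-Lipschitz and bounded by $2$. Apply (G5) and (G1).

(d) Homogeneity gives $\langle\nabla F(y),y\rangle=F(y)$. Hence
\[
\langle\nabla F(x+\tau z),x\rangle=F(x)+\tau\sqrt n\,\big(G(z)-\langle g(z),z\rangle\big).
\]
The first term is a centred Gaussian of variance at most $2$. The second is $o(1)\sqrt n$ by (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Apply (a) with $s=2$ and $\epsilon=\delta/4$. Since $\|\nabla F(x)\|\ge\sqrt n/2$ by (b), the angle is at most $\arcsin(\delta/2)\le\delta$, and $\|\nabla F(y)\|\ge\sqrt n/4$.
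\end{proof}

\section{Targeted Attacks on Explainability Models}

\subsection{Centres of Rotational Symmetry}

We look for a place where $G$ is nearly a radial function that changes sign. Put $(c_1,c_2,c_3)=(17,-45,28)$ and $(t_1,t_2,t_3)=(0,\sqrt3,\sqrt8)$, and define
\[
f(r)=\sum_{i=1}^3c_i\,\kappa\Big(\sqrt{r^2+t_i^2}\Big),\qquad \bar f(z)=f(\|z\|).
\]
The gradient of $\bar f$ is Lipschitz, and $f(r)\to0$ as $r\to\infty$ because $\sum c_i=0$. Moreover
\[
2f(1)=\frac{17}4-20+\frac{63}4=0,\qquad f'(1)=\frac{17}8-\frac{45}{27}+\frac{28}{64}=\frac{43}{48}.
\]

\begin{theorem}\label{thm:centre}
For every $\epsilon>0$ there is $s$ such that, with high probability, there are $p\in H$ with $\|p\|\le s$ and $\mu\ge1$ satisfying
\[
|G(p+z)-\mu\bar f(z)|\le\epsilon\mu,\qquad \|g(p+z)-\mu\nabla\bar f(z)\|\le\epsilon\mu\qquad\text{for all }\|z\|\le2 .
\]
\end{theorem}

\begin{proof}
Let $U$ be uniform on the unit sphere of $H$, and define $\Lambda_p=-\sum_ic_i\,\E_U\psi(p+t_iU)\in\R^m$. Since $\kappa$ is Lipschitz and $\E|\langle e,U\rangle|\le(n-1)^{-1/2}$ for unit $e$,
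\[
\E_U\kappa(z+t_iU)=\kappa\Big(\sqrt{\|z\|^2+t_i^2}\Big)+O(n^{-1/2}).
\]
For $p,z$ in any fixed ball, \eqref{eq:psi} therefore gives the first of the identities
\begin{equation}\label{eq:profile}
\langle\Lambda_p,\psi(p+z)\rangle=\bar f(z)-\bar f(p)+o(1),\qquad
D\psi(p+z)^\top\Lambda_p=\nabla\bar f(z)+o(1).
\end{equation}
We have $\|\Lambda_p\|\le C$, so the second follows from the first by \eqref{eq:quotient}. The second, at $\|z\|=1$, shows that $\|\Lambda_p\|\ge c$. The first also gives
\begin{equation}\label{eq:corr}
\langle\Lambda_p,\Lambda_{p'}\rangle=-\sum_ic_i\,\E_U\bar f(p'-p+t_iU)+o(1),
\end{equation}
and this sum tends to zero as $\|p-p'\|\to\infty$.

Decompose $a=X_p\Lambda_p/\|\Lambda_p\|+a_p$ with $a_p\perp\Lambda_p$. Then $X_p$ is a standard Gaussian independent of $a_p$. Consider the seminorm
\[
S_p(w)=n^{-1/2}\sup_{\|z\|\le2}\big(|\langle w,\psi(p+z)\rangle|+\|D\psi(p+z)^\top w\|\big).
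\]
It is $Cn^{-1/2}$-Lipschitz. Also $S_p(a)\le|G(p)|+3\|g(p)\|+3\omega(x+\tau p,2)$, so $\E S_p(a)\le C$ by Proposition \ref{prop:modulus}. Jensen's inequality gives $\E S_p(a_p)\le\E S_p(a)$. By (G1), there is an absolute constant $C_0$ with
\begin{equation}\label{eq:residual}
\Pr\big(S_p(a_p)>C_0\big)\le e^{-2n}.
\end{equation}

Fix a large $B$. Choose $\eta\in(0,1)$ so small that $B'=(B+\sqrt{2\eta})/\sqrt{1-\eta}$ satisfies $B'^2\le B^2+1/2$. By \eqref{eq:corr}, there is $R$ such that $\E X_pX_{p'}\le\eta/2+o(1)$ whenever $\|p-p'\|\ge R$. Enlarge $R$ so that $|f|\le\epsilon/4$ on $[R,\infty)$, and put $s=Re^{B^2+3}$. A maximal $R$-separated subset of the ball of radius $s$ containing $0$ has at least $(s/R)^{n-1}$ points. We can thus select a set $P$ of $\lceil e^{(B^2/2+1)n}\rceil$ of its nonzero points.

Let $Z$ and $Z_p$, $p\in P$, be independent standard Gaussians. For large $n$ we have $|P|\Pr(Z\ge B'\sqrt n)\ge e^{n/2}$. Comparing $X_p$ with $\sqrt\eta\,Z+\sqrt{1-\eta}\,Z_p$ by (G4) gives
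\[
\Pr\Big(\max_PX_p\le B\sqrt n\Big)\le\Pr(Z\le-\sqrt{2n})+\Pr\Big(\max_PZ_p\le B'\sqrt n\Big)\le e^{-n}+\exp(-e^{n/2}).
\]
On the other hand, independence and \eqref{eq:residual} give
\[
\Pr\big(X_p>B\sqrt n\text{ and }S_p(a_p)>C_0\text{ for some }p\in P\big)\le|P|\,e^{-B^2n/2}e^{-2n}\le2e^{-n}.
\]
So with high probability some $p\in P$ has $X_p>B\sqrt n$ and $S_p(a_p)\le C_0$. Put $\mu=X_p/(\|\Lambda_p\|\sqrt n)\ge cB$. By \eqref{eq:profile}, both errors in the theorem are at most $\mu(\epsilon/4+o(1))+C_0$. If $B$ is large in terms of $\epsilon$, this is at most $\epsilon\mu$, and $\mu\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Choose $\beta\in(0,\delta)$ with $f'\ge1/2$ on $[1-\beta,1+\beta]$. Apply Theorem \ref{thm:centre} with $\epsilon=\beta/8$, and put $x^\circ=x+\tau p$. For every unit $v\in H$,
\[
G(p+(1-\beta)v)<0<G(p+(1+\beta)v).
\]
So $G(p+r_vv)=0$ for some $r_v$ in between. This says that $\tilde x=x^\circ+\tau r_vv$ satisfies $F(\tilde x)=F(x)$. Also $\|\tilde x-x\|\le\tau(s+2)$.

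The vector $g(p+r_vv)/\mu$ is within $\delta/8$ of $f'(r_v)v$. Hence $g(p+r_vv)$ has norm at least $1/4$ and makes an angle at most $\delta/2$ with $v$. Apply Proposition \ref{prop:typical}(d) with parameters $s+2$ and $\delta/8$. It shows that the component of $\nabla F(\tilde x)$ along $x$ adds at most $\delta/2$ to this angle.
\end{proof}

\begin{remark}
The root $r_v$ is unique, since $G$ increases along this part of the ray. The orthogonal group $\mathrm O(H)$ therefore acts transitively on the attack points, sending the point with target $v$ to the point with target $Qv$. This action preserves the output exactly. It rotates the direction of the explanation by $Q$, up to an angle $2\delta$.
\end{remark}

\subsection{The Iterative Attack}

It remains to verify condition (iii) of Proposition \ref{prop:criterion}. The gradient may be very small at some points, and the iteration is attracted to such points. We show that no $A$-curve can keep it small. At a suitable scale the curve is nearly straight, and there are too few nearly straight curves for any of them to avoid the roughness of $g$. It is essential that $\gamma$ below does not depend on $T$.

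\begin{theorem}\label{thm:valley}
For every $A\ge2$ there is $\gamma>0$ such that the following holds for every fixed $T$, with high probability. For all $t\le T$, every $A$-curve $z:[0,t]\to H$ with $z(0)=0$ satisfies
\[
\int_0^t\|g(z(u))\|\,du\ge4\gamma t .
\]
\end{theorem}

\begin{proof}
Let $b\le1/4$ be a small absolute constant, let $k\ge\max(A,1/b)$ be a large integer depending only on $A$, and put $M=\lceil8A^2k^2/b^2\rceil$. We first show that, with high probability,
\begin{equation}\label{eq:discrete}
\sum_{u\in[0,T']\cap k^{-M}\mathbb Z}\|g(z(u))\|\ge\frac{cT'}M
\end{equation}
for every positive multiple $T'\le T$ of $M$ and every $A$-curve on $[0,T']$ with $\|z(0)\|\le A$.

\emph{Step 1: a scale at which the curve is nearly straight.}
Let $E_j$ be the function obtained by averaging the velocity $\dot z$ over the intervals of the grid $k^{-j}\mathbb Z$. The differences $E_{j+1}-E_j$ are orthogonal in $L^2$, and $\|\dot z\|\le A$. Hence some $j\in\{0,\dots,M-1\}$ has
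\[
\int_0^{T'}\|E_{j+1}-E_j\|^2\le\frac{A^2T'}{M}\le\frac{b^2T'}{8k^2}.
\]
Put $\lambda=k^{-j}$ and $\eta=\lambda/k$. Call a grid interval $I=[u,u+\lambda]$ \emph{straight} if the integral over $I$ is at most $b^2\lambda/(4k^2)$. At least half of the intervals are straight. On a straight interval, Cauchy--Schwarz gives, for $0\le i\le k$,
\begin{equation}\label{eq:straight}
\Big\|z(u+i\eta)-z(u)-\frac ik\big(z(u+\lambda)-z(u)\big)\Big\|=\Big\|\int_u^{u+i\eta}(E_{j+1}-E_j)\Big\|\le\frac{b\eta}2 .
\end{equation}
Number the intervals in order. Each residue class modulo $M$ contains $N=T'/(M\lambda)\ge1/\lambda$ of them. Select a class in which at least $N/2$ are straight.

\emph{Step 2: counting the curves.}
Fix a maximal $b\eta/2$-separated subset of $H$. Round to this set the values of $z$ at the $2N$ endpoints of the selected intervals. The \emph{record} of the curve consists of the class, the rounded points, and the list of selected intervals that are straight.

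The first rounded point is within $2AM$ of the origin, and each later one is within $2AM\lambda$ of its predecessor. By volume comparison, the number of records for given $T'$ and $j$ is at most
\begin{equation}\label{eq:count}
M\,2^N\lambda^{-n}(9AMk/b)^{2Nn}\le\exp(CNn\log k).
\end{equation}
Here we used $\log(1/\lambda)\le N$ and $M\le9k^6$.

\emph{Step 3: roughness on one interval.}
Fix a record that arises from some curve. For a straight interval $I$ of the record, let $p_0,\dots,p_k$ be equally spaced from one rounded endpoint to the other. Then $\|p_i-p_{i-1}\|\ge\eta/2$. By \eqref{eq:straight}, every curve with this record has $\|z(u+i\eta)-p_i\|\le b\eta$. Define
\[
Y_I=\min\Big\{\Big(\sum_{i=1}^k\|g(\zeta_i)-g(\zeta_{i-1})\|^2\Big)^{1/2}:\ \zeta_i\in H,\ \|\zeta_i-p_i\|\le b\eta\Big\}.
\]
Since $\Gamma(z)\preceq(1+\|z\|)^{-3}\Id$, equation \eqref{eq:dpsi} gives
\[
\E\|g(p_i)-g(p_{i-1})\|^2=\frac2n\operatorname{tr}\big(\Id-\Gamma(p_i-p_{i-1})\big)+o(1)\ge c\eta .
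\]
By (G3), the expression being minimised has mean at least $c\sqrt\lambda$ at the points $\zeta_i=p_i$. Moving the points changes it by at most $2\big(\sum_i\omega(x+\tau p_i,b\eta)^2\big)^{1/2}$. This has mean at most $C\sqrt{b\lambda}$ by Proposition \ref{prop:modulus}. Choosing $b$ small, we obtain an absolute constant $c_0>0$ with
\begin{equation}\label{eq:mean}
\E Y_I\ge c_0\sqrt\lambda .
\end{equation}

\emph{Step 4: concentration of the total roughness.}
Let $Y=\sum_IY_I$, summed over the straight intervals of the record. To bound its Lipschitz constant, fix admissible points $\zeta_i$ in all these intervals. List the increments $D\psi(\zeta_i)-D\psi(\zeta_{i-1})$ as $B_\alpha$. The squared norm of the map $a\mapsto(B_\alpha^\top a)_\alpha$ is the norm of the block matrix $(B_\alpha^\top B_\beta)$. It is therefore at most $\max_\alpha\sum_\beta\|B_\alpha^\top B_\beta\|$.

By \eqref{eq:dpsi}, each block is a mixed second difference of $\Gamma$, up to $o(1)$. The number of blocks is bounded in terms of $A$ and $T$, so these errors sum to $o(1)$. All the points $\zeta_i$ are within $2b\eta$ of the corresponding points of one $A$-curve. Thus each segment $[\zeta_{i-1},\zeta_i]$ has length at most $2A\eta$, and each second difference has norm at most $CA\eta$.

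Suppose that two segments start at times differing by $d\eta$ with $d\ge10A$. Their distance is then at least $d\eta/2$. By \eqref{eq:second}, the second difference has norm at most
\[
\frac{CA^2\eta}{d\,(1+d\eta)} .
\]
The segments in the same interval as $\alpha$ therefore contribute at most $CA^2\eta\log k$ to the sum over $\beta$. The $q$-th selected interval on either side has at most $k$ segments, all with $d\ge qMk/2\ge10A$. Together these intervals contribute at most
\[
\frac{CA^2\eta}{M}\sum_{q\ge1}\frac1{q(1+q\lambda)}\le\frac{CA^2\eta}{M}\Big(1+\log\frac1\lambda\Big)\le CA^2\eta\log k ,
\]
because $\lambda\ge k^{-M}$.

Now apply Cauchy--Schwarz over the at most $N$ intervals, and minimise over the points $\zeta_i$. This shows that $Y$ is a Lipschitz function of $a$, with squared constant at most $CNA^2\eta\log k/n$. By \eqref{eq:mean} its mean is at least $c_0N\sqrt\lambda/2$. Since $\lambda/\eta=k$, (G1) gives
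\[
\Pr\Big(Y<\frac{c_0N\sqrt\lambda}4\Big)\le\exp\Big(-\frac{cNnk}{A^2\log k}\Big).
\]
For $k$ large in terms of $A$, the product of this bound and \eqref{eq:count} is at most $e^{-n}$. There are boundedly many pairs $(T',j)$. So with high probability $Y\ge c_0N\sqrt\lambda/4$ for every record.

\emph{Step 5: conclusion.}
A curve with a given record satisfies $Y_I\le2\sum_{i=0}^k\|g(z(u+i\eta))\|$. The selected intervals are disjoint, the times $u+i\eta$ lie in $k^{-M}\mathbb Z$, and $N\sqrt\lambda\ge T'/M$. This proves \eqref{eq:discrete}.

Let $z$ be as in the theorem, and suppose first that $t\ge M+1$. The largest multiple $T'$ of $M$ with $T'\le t-1$ is at least $t/3$. Apply \eqref{eq:discrete} to the curves $z(\cdot+u)$ and integrate over $0\le u\le k^{-M}$. This gives
\[
\int_0^t\|g(z(u))\|\,du\ge\frac{c\,k^{-M}}{3M}\,t .
\]
Suppose now that $t\le M+1$. By Proposition \ref{prop:typical}(a) and (b), $\|g\|\ge1/4$ on a ball of absolute radius $\rho_0<1$ about the origin. So the integral is at least $\frac14\min(t,\rho_0/A)\ge\rho_0t/(4A(M+1))$. In both cases the coefficient of $t$ depends only on $A$.
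\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 3]
We apply Proposition \ref{prop:criterion} with accuracy $\delta/2$. Put $A=2\cot(\delta/2)+2$ and take $\gamma\le1$ from Theorem \ref{thm:valley}, which gives condition (iii). Choose $T\ge1$ with $C\sqrt{\log(AT)}<\gamma T$. Proposition \ref{prop:typical}(c), with $s=AT$, then gives (ii). Let $\rho$ correspond to this $s$ and to $\epsilon=\min(\gamma/(A+1),\gamma\delta/2)$. Choose $K$ so that $h=T/K\le\rho/A$. Proposition \ref{prop:typical}(a) gives (i). All these parameters depend only on $\delta$, and none of the events depends on $v$.

Algorithm \ref{alg} is the iteration \eqref{eq:iter} with $\varsigma=\operatorname{sign}F(x)$. After at most $K$ gradient evaluations it stops at a point $z$ with
\[
\|z\|\le AT,\qquad \|g(z)\|\ge\gamma,\qquad \angle(g(z),v)\le\delta/2,\qquad \varsigma G(z)\ge0 .
\]
For $\tilde x=x+\tau z$, the last inequality says that $F(\tilde x)/F(x)\ge1$. By Proposition \ref{prop:typical}(d), the component of $\nabla F(\tilde x)$ along $x$ adds at most $\epsilon/\gamma\le\delta/2$ to the angle.
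\end{proof}

\subsection{Integrated Gradients, Smooth Grad and LIME}

Since $F$ is homogeneous, integrated gradients \cite{sundararajan} with base-point zero is $\mathrm{IG}(y,0,F)=y\odot\nabla F(y)$, where $\odot$ is the entrywise product.

\begin{corollary}
The attacks in parts 2 and 3 of Theorem \ref{thm:main} satisfy
\[
\Big\|\frac{\mathrm{IG}(\tilde x,0,F)}{\|\nabla F(\tilde x)\|}-x\odot v\Big\|_1\le\delta+\frac{C_\delta}L .
\]
\end{corollary}

\begin{proof}
Let $e$ be the unit vector along $\nabla F(\tilde x)$. Apply Cauchy--Schwarz to each term of $(\tilde x-x)\odot e+x\odot(e-v)$.
\end{proof}

If $x$ has no zero entry, then up to scale $x\odot v$ ranges over all heat maps with sum zero.

For a probability measure $\nu$ on $\R^n$, put $\phi_\nu(y)=\int\nabla F(y+w)\,d\nu(w)$. Smooth Grad \cite{smilkov} is the case where $\nu$ is Gaussian, or is the empirical measure of Gaussian samples. In the limit of infinitely many samples, C-LIME equals $\phi_\nu$ for Gaussian $\nu$ \cite[Theorem 1]{agarwal}.

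\begin{corollary}
There is $\sigma_\delta>0$ such that, with high probability, the three angle bounds of Theorem \ref{thm:main} hold with $\phi_\nu$ in place of $\nabla F$ and $2\delta$ in place of $\delta$. The same attack points serve for all $\nu$ with $\int\|w\|\,d\nu\le\sigma_\delta/L$.
\end{corollary}

\begin{proof}
Let $\|y-x\|\le C_\delta/L$, and fix $\epsilon$ small compared with $\delta c_\delta$. Proposition \ref{prop:typical}(a) and (b) give
\[
\frac{\|\phi_\nu(y)-\nabla F(y)\|}{\sqrt n}\le\epsilon+C\int_{\|w\|>\tau\rho}(1+C_\delta+L\|w\|)\,d\nu(w).
\]
By Markov's inequality this is at most $2\epsilon$ when $\sigma_\delta$ is small. The gradients in Theorem \ref{thm:main} have norm at least $c_\delta\sqrt n$, so each direction moves by at most $\delta/2$.
\end{proof}

\section{Conclusions and Future Work}

In a wide random ReLU network of depth $L$, explanations pass from stable to arbitrarily manipulable at perturbations of order $1/L$. An approximate rotational symmetry supplies attacks that preserve the output exactly. A simple iteration supplies attacks that preserve the class, in a constant number of steps.

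Several questions remain open. Our constants grow exponentially in a power of $1/\delta$, and we have not optimised them or the width condition. The threshold is measured in the Euclidean norm. The proof gives no efficient way to locate the centre $x^\circ$, so we do not know whether exact attacks can be found in polynomial time. Smooth Grad with noise much larger than $1/L$ is not covered. Finally, Proposition \ref{prop:criterion} applies to trained networks, but we have verified its hypotheses only for random ones. It would be valuable to know which training procedures preserve them.

\appendix
\section{Appendix}

\subsection*{Pseudo-code for the Iterative Attack}

\begin{algorithm}[h]
\caption{Compute a Targeted Adversarial Example}\label{alg}
\begin{algorithmic}[1]
\Require Unit input $x$, unit target $v\perp x$, accuracy $\delta$, and the constants $A,\gamma,h$ chosen in Section 5.2.
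\State $y\gets x$, \quad $\varsigma\gets\operatorname{sign}F(x)$
\Loop
\State $g\gets$ projection of $\nabla F(y)/\sqrt n$ to $x^\perp$
\If{$\|g\|\ge\gamma$ and $\angle(g,v)\le\delta/2$} \Return $y$ \EndIf
\State $q\gets g-\langle g,v\rangle v$
\State $y\gets y+\varsigma\,\frac{3\pi h}{L}\big((A-1)\,q/\|q\|-v\big)$ \Comment{With $0/0=0$.}
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection*{Gaussian Inequalities}

The following facts are standard; see \cite{blm,vershynin}. The vector $a\in\R^m$ is standard Gaussian.
\begin{enumerate}
\item[(G1)] If $\varphi$ is $\lambda$-Lipschitz, then $\operatorname{Var}\varphi(a)\le\lambda^2$. The probability that $\varphi(a)$ exceeds its mean by $t$ is at most $e^{-t^2/(2\lambda^2)}$, and likewise for the lower tail.
\item[(G2)] If $B_1,\dots,B_N$ are $m\times n$ matrices of norm at most $\lambda$, then $\E\max_i\|B_i^\top a\|\le\lambda(\sqrt n+\sqrt{2\log N})$.
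\item[(G3)] A centred Gaussian vector $V$ satisfies $\E\|V\|^4\le3(\E\|V\|^2)^2$. By H\"older's inequality, $\E\|V\|\ge(\E\|V\|^2/3)^{1/2}$.
\item[(G4)] (Slepian.) Let $(X_i)$ and $(X_i')$ be centred Gaussian vectors with unit variances and $\E X_iX_j\le\E X_i'X_j'$. Then $\Pr(\max X_i\le t)\le\Pr(\max X_i'\le t)$.
\item[(G5)] (Dudley.) If $0\in S\subset\R^m$ and $S$ is covered by $N(u)$ balls of radius $u$, then $\E\sup_{w\in S}|\langle a,w\rangle|\le C\int_0^{\operatorname{diam}S}\sqrt{\log N(u)}\,du$.
\item[(G6)] (Bernstein.) Let $Y_1,\dots,Y_m$ be independent copies of a variable with $0\le Y\le Z^2$, where $Z$ is standard Gaussian. For $t\le m$, their average is within $C\sqrt{t/m}$ of $\E Y$ with probability at least $1-2e^{-t}$.
\end{enumerate}

\end{document}
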